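\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for the sparse descent subspace-Newton thresholding algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Meng and Zhao recently proved an error bound for their sparse descent subspace-Newton thresholding (SDSNT) algorithm under the restricted isometry condition $\delta_{3k}\leq\sqrt{3/20}$. We give a short, self-contained proof of their theorem, with the same stepsize interval and the same constants. The Newton step and the pursuit step of SDSNT are one operation, applied first to the current error and then to the signal, so the bound follows by using one elementary lemma twice. The lemma also gives convergence for unit stepsize under $\delta_{3k}<\sqrt2-1$, and a convergence condition for every positive stepsize.
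\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$ with $m\ll n$, and suppose that a sparse or nearly sparse vector $x\in\mathbb{R}^n$ is observed through $y=Ax+\nu$, where $\nu$ is unknown noise. Given a sparsity level $k$, one estimates $x$ by solving, at least approximately,
\begin{align}\label{model}
\min_{z\in\mathbb{R}^n}\left\{\tfrac12\|y-Az\|_2^2:~|\supp(z)|\leq k\right\}.
\end{align}

Many algorithms for \eqref{model} choose a support by keeping the largest entries of some vector. Iterative hard thresholding \cite{BD08} does so after a gradient step, and hard thresholding pursuit (HTP) \cite{F11} adds a least-squares fit on the chosen support. CoSaMP \cite{NT09} and subspace pursuit (SP) \cite{DM09} make two such choices per iteration. Newton-type directions were brought into this framework in \cite{MZ20,ZXD21,MZ26}. Recently, Sun, Meng and Zhao \cite{SMZ26} introduced the sparse descent subspace-Newton thresholding (SDSNT) algorithm, which takes a Newton step in the $k$ coordinates where the gradient is largest and then performs the pursuit step of HTP. Their main result \cite[Theorem 3.2]{SMZ26} is a contractive error bound under $\delta_{3k}\leq\sqrt{3/20}$.

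Their proof, the only one we know of, imports two estimates for the pursuit step from \cite{F11,SZZM23} and treats the Newton step by a separate argument. That argument bounds the error off the selected coordinates, bounds it on them by a block-matrix calculation, and merges the two noisy bounds through an auxiliary quadratic inequality.

We show that the Newton step needs no argument of its own. It is a relaxed pursuit step whose target is the current error. Although this error may have $2k$ nonzero entries, the analysis of a pursuit step does not need a $k$-sparse target. It needs only that the vector used for selection has at least as much energy on the selected set as on the support of the target. Lemma \ref{lem-main} is stated under this hypothesis and therefore covers both steps. In its proof the noise is split off by linearity before any norm is taken, which removes the quadratic inequalities involving noise.

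The ingredients of the lemma are known, and we prove them where they are used. The comparison of missed and wrongly selected indices, and the factor $(1-\delta_s^2)^{-1/2}$, come from Foucart \cite{F11}. Expanding a least-squares solution through the pseudoinverse comes from Needell and Tropp \cite{NT09}, who also suggest fitting the residual as a variant of CoSaMP; the same expansion underlies \cite[(3.12)]{SMZ26}. Song, Xia and Liu \cite[Lemmas 5 and 6]{SXL13} use a common least-squares estimate for the two fits in SP, with separate estimates for its two selections. Both \cite{SXL13} and \cite{SMZ26} exploit, as we do, the vanishing of the gradient on the current support. Our contribution is the reduction of the whole SDSNT iteration to two instances of a single inequality.

Section \ref{sec-pre} fixes the notation and recalls the algorithm. Section \ref{sec-conv} proves the theorem and then records a by-product for general stepsizes. Section \ref{sec-concl} concludes.

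\section{Preliminary and algorithm}\label{sec-pre}

\subsection{Preliminary}

Put $N=\{1,\dots,n\}$ and $\overline W=N\setminus W$ for $W\subseteq N$. The vector $v_W\in\mathbb{R}^n$ agrees with $v$ on $W$ and vanishes elsewhere, and $A_W$ is formed by the columns of $A$ with indices in $W$. By $\mathcal{L}_k(v)$ we mean a set of $k$ indices at which $|v_i|$ is largest, with ties broken arbitrarily. It maximizes $\|v_W\|_2$ over all $W$ with $|W|\leq k$.

\begin{Def}[\cite{CT05,F11}]\label{def-ric}
The restricted isometry constant of order $s$ of $A$ is
\[
\delta_s=\max_{W\subseteq N,~|W|\leq s}\|A_W^TA_W-I\|_2 .
\]
\end{Def}

Clearly $\delta_k\leq\delta_{2k}\leq\delta_{3k}$, and we assume $\delta_{3k}<1$ throughout. For $|J|=k$ and $b\in\mathbb{R}^m$, let $A_J^\dagger b\in\mathbb{R}^n$ equal $(A_J^TA_J)^{-1}A_J^Tb$ on $J$ and zero elsewhere. This is the least-squares fit to $b$ supported in $J$. It is linear in $b$ and satisfies the normal equations
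\begin{align}\label{normal}
\big(A^T(b-AA_J^\dagger b)\big)_J=0 .
\end{align}
If $\supp(u)\subseteq W$, $|W|\leq s$ and $|J|=k$, then
\begin{gather}
\|((I-A^TA)u)_W\|_2\leq\delta_s\|u\|_2,\label{rip-1}\\
\|(A^Tb)_W\|_2\leq\sqrt{1+\delta_s}\,\|b\|_2,\qquad
\|A_J^\dagger b\|_2\leq\frac{\|b\|_2}{\sqrt{1-\delta_k}}.\label{rip-2}
\end{gather}
Indeed, \eqref{rip-1} restates Definition \ref{def-ric}, and \eqref{rip-2} holds because the singular values of $A_W$ are at most $\sqrt{1+\delta_s}$ and those of $A_J$ are at least $\sqrt{1-\delta_k}$.

\subsection{Algorithm}

In \cite{SMZ26}, the search direction $d^p$ is supported in a set $\Omega_k$, where it equals $(A_{\Omega_k}^TA_{\Omega_k})^{-1}A_{\Omega_k}^T(y-Ax^p)$. Thus it is a least-squares fit, just as the next iterate is, and the algorithm can be written as follows.

\begin{algorithm}[H]
\caption{SDSNT \cite{SMZ26}}
Given $(A,y,k)$ and a stepsize $\alpha>0$, start from $x^0=0$. For $p=0,1,\dots$, compute:
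\begin{itemize}
\item[S1.] (Newton step) $r^p=A^T(y-Ax^p)$, and
\[
\Omega_k=\mathcal{L}_k(r^p),\qquad d^p=A_{\Omega_k}^\dagger(y-Ax^p),\qquad u^p=x^p+\alpha d^p.
\]
\item[S2.] (Pursuit step) $S^{p+1}=\mathcal{L}_k(u^p)$ and $x^{p+1}=A_{S^{p+1}}^\dagger y$.
\end{itemize}
\end{algorithm}

\section{Global convergence}\label{sec-conv}

In the next lemma, $z$ is the vector to be estimated, $v$ is the vector that selects the set $J$, and $t$ is a stepsize. For $k\leq s\leq3k$, put
\[
\gamma_s=\min\left\{\frac{\delta_s}{1-\delta_k},~\frac{\delta_s}{\sqrt{1-\delta_s^2}}\right\}.
\]

\begin{Lem}\label{lem-main}
Let $z,v\in\mathbb{R}^n$ and $Z,J\subseteq N$ satisfy $\supp(z)\subseteq Z$, $|J|=k$, $|Z\cup J|\leq s\leq 3k$ and $\|v_Z\|_2\leq\|v_J\|_2$. Then, for all $\eta\in\mathbb{R}^m$ and $t>0$,
\[
\|z-tA_J^\dagger(Az+\eta)\|_2\leq|1-t|\,\|z\|_2+\sqrt{2(1+t^2\gamma_s^2)}\,\|(z-v)_{Z\cup J}\|_2+\frac{t\|\eta\|_2}{\sqrt{1-\delta_k}}.
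\]
\end{Lem}

\begin{proof}
Let $w=z_{Z\setminus J}$ be the missed part of $z$, and let $q=A_J^\dagger Aw$. Since $A_J^\dagger Az_J=z_J$,
\[
z-tA_J^\dagger(Az+\eta)=(1-t)z_J+(w-tq)-tA_J^\dagger\eta .
\]
The vectors $w$ and $q$ have disjoint supports. In view of \eqref{rip-2}, it therefore suffices to show that $\|w\|_2\leq\sqrt2\|(z-v)_{Z\cup J}\|_2$ and $\|q\|_2\leq\gamma_s\|w\|_2$.

By hypothesis, $\|v_{Z\setminus J}\|_2\leq\|v_{J\setminus Z}\|_2=\|(z-v)_{J\setminus Z}\|_2$. Hence
\[
\|w\|_2\leq\|(z-v)_{Z\setminus J}\|_2+\|(z-v)_{J\setminus Z}\|_2\leq\sqrt2\,\|(z-v)_{Z\cup J}\|_2 .
\]
With $b=Aw$, equation \eqref{normal} reads $q=((I-A^TA)(q-w))_J$. Applying \eqref{rip-1} to $q$ and $w$ separately, or to $q-w$, gives respectively
\[
\|q\|_2\leq\delta_k\|q\|_2+\delta_s\|w\|_2,\qquad
\|q\|_2^2\leq\delta_s^2\left(\|q\|_2^2+\|w\|_2^2\right).
\]
Together these say that $\|q\|_2\leq\gamma_s\|w\|_2$.
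\end{proof}

We can now prove the theorem of Sun, Meng and Zhao. Write $\delta=\delta_{3k}$ and, as in \cite{SMZ26},
\begin{gather*}
C_1=\sqrt{\frac{1-\delta^2}{2}},\qquad C_2=\frac{\delta}{1-\delta},\\
C_3=\sqrt2\,\delta\sqrt{1+C_2^2},\qquad C_4=\sqrt{1+\Big(\frac{\alpha\delta}{1-\delta_k}\Big)^2}.
\end{gather*}

\begin{Thm}[{\cite[Theorem 3.2]{SMZ26}}]\label{thm-main}
Let $y=Ax+\nu$, $S=\mathcal{L}_k(x)$ and $\nu'=\nu+Ax_{\overline S}$. For every $p\geq0$, the SDSNT iterates obey
\begin{align}\label{error-bound}
\|x^{p+1}-x_S\|_2\leq\rho\|x^p-x_S\|_2+C\|\nu'\|_2,
\end{align}
where
\begin{align*}
\rho&=\frac{\sqrt2}{\sqrt{1-\delta_{2k}^2}}\left(|1-\alpha|+\sqrt2\,\delta C_4\right),\\
C&=\frac{1}{\sqrt{1-\delta}}\left(2C_4+\frac{\sqrt2\,\alpha}{1-\delta_k}\right)+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}.
\end{align*}
If $\delta\leq\sqrt{3/20}$, then $C_3<C_1<1$, and $\rho<1$ whenever
\begin{align}\label{stepsize}
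1-\frac{C_1-C_3}{1+\sqrt2\,\delta-C_3}<\alpha<1+\frac{C_1-C_3}{1+\sqrt2\,\delta C_2}.
\end{align}
\end{Thm}

\begin{proof}
Let $e=x_S-x^p$. Since $y=Ax_S+\nu'$, the errors after the two steps are
\[
x_S-u^p=e-\alpha A_{\Omega_k}^\dagger(Ae+\nu'),\qquad
x_S-x^{p+1}=x_S-A_{S^{p+1}}^\dagger(Ax_S+\nu').
\]
Both have the form treated in Lemma \ref{lem-main}.

\textbf{First, the Newton step.} Let $Z=S\cup\supp(x^p)$. The vector $r^p$ vanishes on $\supp(x^p)$, by \eqref{normal} if $p\geq1$ and trivially if $p=0$. Hence $\|(r^p)_Z\|_2=\|(r^p)_S\|_2\leq\|(r^p)_{\Omega_k}\|_2$. Also $e-r^p=(I-A^TA)e-A^T\nu'$, so \eqref{rip-1} and \eqref{rip-2} give $\|(e-r^p)_{Z\cup\Omega_k}\|_2\leq\delta\|e\|_2+\sqrt{1+\delta}\|\nu'\|_2$. The lemma with $(z,v,J,t,s)=(e,r^p,\Omega_k,\alpha,3k)$, for which $1+\alpha^2\gamma_{3k}^2\leq C_4^2$, yields
\begin{align}\label{step-1}
\|x_S-u^p\|_2\leq{}&\left(|1-\alpha|+\sqrt2\,\delta C_4\right)\|e\|_2\nonumber\\
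&+\left(\sqrt{2(1+\delta)}\,C_4+\frac{\alpha}{\sqrt{1-\delta_k}}\right)\|\nu'\|_2 .
\end{align}

\textbf{Second, the pursuit step.} Since $\|(u^p)_S\|_2\leq\|(u^p)_{S^{p+1}}\|_2$, the lemma applies with $Z=S$ and $(z,v,J,t,s)=(x_S,u^p,S^{p+1},1,2k)$. As $1+\gamma_{2k}^2\leq1/(1-\delta_{2k}^2)$, it yields
\begin{align}\label{step-2}
\|x_S-x^{p+1}\|_2\leq\frac{\sqrt2}{\sqrt{1-\delta_{2k}^2}}\|x_S-u^p\|_2+\frac{\|\nu'\|_2}{\sqrt{1-\delta_k}} .
\end{align}
Insert \eqref{step-1} into \eqref{step-2}. The coefficient of $\|e\|_2$ is $\rho$. The coefficient of $\|\nu'\|_2$ is at most $C$, term by term, because $1-\delta_{2k}^2\geq(1-\delta)(1+\delta)$ and $\sqrt{1-\delta_k}\geq1-\delta_k\geq1-\delta_{2k}$. This proves \eqref{error-bound}.

\textbf{Finally, the size of $\rho$.} If $\delta^2\leq0.15$, then $\delta<0.39$ and $C_2<0.64$, so
\[
C_3^2<0.3\cdot1.41<0.425\leq C_1^2<1.
\]
Moreover $C_1\rho\leq f(\alpha)$, where $f(t)=|1-t|+\sqrt2\,\delta\sqrt{1+t^2C_2^2}$. The function $f$ is convex and $(1+\sqrt2\,\delta C_2)$-Lipschitz, with $f(0)=1+\sqrt2\,\delta$ and $f(1)=C_3$. Therefore
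\[
f(\alpha)-C_3\leq
\begin{cases}
(1-\alpha)(1+\sqrt2\,\delta-C_3),&0<\alpha\leq1,\\
(\alpha-1)(1+\sqrt2\,\delta C_2),&\alpha\geq1.
\end{cases}
\]
These are the two linear bounds of \cite{SMZ26}, and \eqref{stepsize} says that the right-hand side is less than $C_1-C_3$. Thus $\rho<1$.
\end{proof}

\begin{Rem}
When $\rho<1$, iterating \eqref{error-bound} gives
\[
\|x^p-x_S\|_2\leq\rho^p\|x_S\|_2+\frac{C}{1-\rho}\|\nu'\|_2 .
\]
In particular, $x^p\to x$ if $x$ is $k$-sparse and $\nu=0$. The proof is valid however ties are broken. It does not use the relations $(x^p)_{\Omega_k}=0$ and $S^{p+1}\subseteq\supp(u^p)$ invoked in \cite{SMZ26}, which can fail when $r^p$ or $u^p$ has fewer than $k$ nonzero entries.
\end{Rem}

We close with a by-product that is not needed for the theorem. The interval \eqref{stepsize} lies inside $(0,2)$, whereas the experiments in \cite{SMZ26} use $\alpha=4$. A different choice of $v$ in Lemma \ref{lem-main} handles every stepsize. For $\alpha\neq1$ we now break ties so that $\Omega_k\cap\supp(x^p)=\emptyset$. Since $r^p$ vanishes on $\supp(x^p)$, this is possible whenever $n\geq2k$, and it is automatic when $r^p$ has at least $k$ nonzero entries.

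\begin{Cor}\label{cor-all}
Let $\alpha>0$ and $\beta=\max\{\alpha,1/\alpha\}$. With the above convention,
\[
\|x^{p+1}-x_S\|_2\leq\frac{2\beta\delta}{1-\delta^2}\|x^p-x_S\|_2+\frac{1+(1+\sqrt2)\beta/C_1}{\sqrt{1-\delta}}\|\nu'\|_2 .
\]
The first coefficient is less than $1$ if $\delta<\sqrt{1+\beta^2}-\beta$. This threshold is $\sqrt2-1>\sqrt{3/20}$ for $\alpha=1$, and $\sqrt{17}-4$ for $\alpha=4$.
\end{Cor}

\begin{proof}
Let $e=x_S-x^p$, $\hat u=x^p+d^p$ and $J=S^{p+1}$. Each entry of $u^p$ is the corresponding entry of $\hat u$ multiplied by $1$ or by $\alpha$. Hence $\|(u^p)_{S\setminus J}\|_2\leq\|(u^p)_{J\setminus S}\|_2$ implies $\|\hat u_{S\setminus J}\|_2\leq\beta\|\hat u_{J\setminus S}\|_2$. It follows that $v=\hat u_S+\beta\hat u_{\overline S}$ satisfies $\|v_S\|_2\leq\|v_J\|_2$. Also $\|x_S-v\|_2\leq\beta\|x_S-\hat u\|_2=\beta\|e-d^p\|_2$. Apply Lemma \ref{lem-main} twice as before, with $t=1$ and $s=3k$ both times and with this $v$ the second time. Since $\sqrt{2(1+\gamma_{3k}^2)}\leq1/C_1$, we obtain
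\begin{align*}
\|e-d^p\|_2&\leq\frac{\delta}{C_1}\|e\|_2+\frac{1+\sqrt2}{\sqrt{1-\delta}}\|\nu'\|_2,\\
\|x_S-x^{p+1}\|_2&\leq\frac{\beta}{C_1}\|e-d^p\|_2+\frac{\|\nu'\|_2}{\sqrt{1-\delta}}.
\end{align*}
Combining these gives the bound, and solving $2\beta\delta<1-\delta^2$ gives the threshold.
\end{proof}

\section{Conclusions}\label{sec-concl}

An SDSNT iteration selects $k$ coordinates and fits by least squares twice, once for the current error and once for the signal. One inequality for this operation, proved directly from the definition of the restricted isometry constant, gives the error bound of \cite{SMZ26} with its original constants. The same inequality gives a weaker sufficient condition at unit stepsize and a guarantee for the stepsize used in the experiments of that paper. We make no claim that these thresholds are optimal.

\end{document}
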